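# A Short Derivation of Analogical Predictive Probabilities

Claude

*Autonomous unpublished manuscript*

*Simon Huttegger has derived an analogical inductive logic from four postulates, for at least three outcomes and finitely many types of trial, assuming that outcomes within a type are not independent. This paper gives a much shorter, self-contained proof under the same assumptions. The postulates imply that an observation multiplies the probabilities of all other outcomes by a common factor, and a single induction turns this fact into the inductive rule. For infinite sequences the theorem is obtained in full. For finite sequences it is obtained with one exception, which concerns the last trial when its type has occurred at most once before. A counterexample shows that the published statement needs this exception. The exception disappears if the postulates hold for one further trial.*

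W. E. Johnson (1932) and Rudolf Carnap (1952, 1980) showed that a few qualitative assumptions about predictive probabilities force an agent to learn by counting. One of these assumptions, the sufficientness postulate, leaves little room for analogy, as the criticism of Achinstein (1963) made clear. Huttegger (2019) responded by adopting de Finetti's (1938) distinction between outcomes and types of trial. From weakened forms of sufficientness and partial exchangeability he derived a rule in which observations of one type count, with a fixed weight, towards predictions for another.

The rule is simple, but its derivation takes four lemmas and draws on a proof in Zabell (1982). It is the only earlier derivation I know of; the conference paper Huttegger (2016) states a special case and refers to the longer paper for the proof. The derivation given here takes two short lemmas and relies on no outside result. Its tool is the relevance quotient of Costantini (1979). Huttegger (2019, Remark 1) mentions this quotient as a possible basis for another approach, but does not pursue the suggestion.

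The shorter argument also shows that the published theorem needs a small correction. At the last trial of a finite sequence, the postulates can fail to determine the predictive probabilities of a type that has occurred at most once. I prove the theorem in every other case, and show by example that it can fail in this one.

In §1 I compare the two methods of proof. The postulates and the theorem are stated in §2, and §3 contains the counterexample. The complete proof of the theorem is in the appendix.

## 1. Sufficientness and relevance quotients

### 1.1 Johnson's argument

Consider an exchangeable sequence with at least three outcomes, in which every finite pattern has positive probability. Suppose that the predictive probability of outcome $i$ depends only on $i$, on its count $n_i$, and on the sample size $N$. Then, unless the trials are independent, this probability has the form

$$\frac{n_i+\kappa_i}{N+\sum_k\kappa_k} \tag{1}$$

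Johnson's argument, as completed by Zabell (1982), first shows that for each $N$ the probability is linear in $n_i$. It then shows that the normalized coefficients do not change with $N$.

Huttegger follows the same plan. With several types there is a set of coefficients for every vector of type totals, and neighbouring sets have to be compared. Separate arguments are required for vanishing slopes, for the signs, for the prior parameters, for the analogy parameters, and for types not yet observed.

### 1.2 Relevance quotients

The *relevance quotient* of an outcome is the factor by which its probability changes when a different outcome is observed. Under (1) this factor is the same for all outcomes. For a single type, its use in deriving the Johnson-Carnap rule is due to Costantini (1979).

If the factor is the same for all outcomes, the new prediction is an affine combination of the old prediction and the point mass at the observed outcome. One then expects predictions to be weighted averages, as in the theorem of Billot, Gilboa, Samet and Schmeidler (2005). They derive similarity-weighted averages from the assumption that the belief based on two databases together is a convex combination of the beliefs based on each. The induction below is in the same spirit, though it does not use their theorem and must allow for negative weights and bounded sample sizes.

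## 2. The analogical inductive system

### 2.1 The postulates

Trial $n$ has an outcome $X_n\in\{1,\dots,s\}$ and a type $Y_n\in\{1,\dots,t\}$. If $s=\infty$, the outcomes are the positive integers. An *observation* is a pair $(i,m)$ of an outcome and a type. A *sample* $h$ of size $|h|=N$ lists the observations on the first $N$ trials. Let $n_{im}$ be the number of occurrences of $(i,m)$ in $h$, and let $N_m=\sum_i n_{im}$. The empty sample is $\varnothing$, and $h+(i,m)$ is $h$ followed by $(i,m)$. Predictive probabilities are written

$$p_j(i\mid h)=\mathbb P[X_{N+1}=i\mid h,\,Y_{N+1}=j]$$

The following are postulates (6)–(9) of Huttegger (2019). The *modified sufficientness postulate* says that there are functions $f_{ij}$ with

$$p_j(i\mid h)=f_{ij}(n_{i1},\dots,n_{it},N_1,\dots,N_t) \tag{2}$$

*Weak partial exchangeability* has two parts. For all types $j,m$ and all outcomes $i,k\neq l$,

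$$\begin{aligned}&\mathbb P[X_{N+1}=i,X_{N+2}=l,X_{N+3}=k\mid h,Y_{N+1}=j,Y_{N+2}=m,Y_{N+3}=j]\\ &\quad=\mathbb P[X_{N+1}=k,X_{N+2}=l,X_{N+3}=i\mid h,Y_{N+1}=j,Y_{N+2}=m,Y_{N+3}=j]\end{aligned} \tag{3a}$$

and for all types $j$ and all outcomes $i,k$,

$$\begin{aligned}&\mathbb P[X_{N+1}=i,X_{N+2}=k\mid h,Y_{N+1}=Y_{N+2}=j]\\ &\quad=\mathbb P[X_{N+1}=k,X_{N+2}=i\mid h,Y_{N+1}=Y_{N+2}=j]\end{aligned} \tag{3b}$$

*Regularity* says that for every sample,

$$\mathbb P[h]>0 \tag{4}$$

Finally, the types of the two following trials are uninformative about the next outcome. For all outcomes $i$ and all types $j,m,u$,

$$\begin{aligned}p_j(i\mid h)&=\mathbb P[X_{N+1}=i\mid h,Y_{N+1}=j,Y_{N+2}=m]\\ p_j(i\mid h)&=\mathbb P[X_{N+1}=i\mid h,Y_{N+1}=j,Y_{N+2}=m,Y_{N+3}=u]\end{aligned} \tag{5}$$

I say that the postulates hold *through trial* $N^*$ if each of these conditions holds whenever it mentions no trial later than $N^*$. For $N^*=\infty$ this means that they hold without restriction.

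Outcomes of type $j$ are *not independent* if $p_j(\cdot\mid h)\neq p_j(\cdot\mid\varnothing)$ for some sample $h$ of size less than $N^*$ that consists of type $j$ observations only. It is enough that $X_1$ and $X_2$ be dependent given $Y_1=Y_2=j$, which is the form the hypothesis takes in Huttegger's appendix.

### 2.2 The main result

**Theorem 1.** Let $3\le s\le\infty$, $1\le t<\infty$ and $3\le N^*\le\infty$. Suppose that postulates (2)–(5) hold through trial $N^*$, and that for each type the outcomes of that type are not independent. Then there are non-zero constants $\kappa_{ij}$, of one sign for each $j$ and with finite sums $K_j=\sum_i\kappa_{ij}$, and constants $\beta_{jm}$, $m\ne j$, such that

$$p_j(i\mid h)=\frac{n_{ij}+\sum_{m\neq j}\beta_{jm}n_{im}+\kappa_{ij}}{N_j+\sum_{m\neq j}\beta_{jm}N_m+K_j} \tag{6}$$

with non-zero denominator. This holds for all $i$ and $j$ and all samples of size $N<N^*$, except possibly when both $N=N^*-1$ and $N_j\le1$.

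*Remark 1.* The exception is empty if $N^*=\infty$ or $t=1$. It also disappears if the postulates hold through trial $N^*+1$, since the theorem can then be applied with $N^*+1$ in place of $N^*$.

*Remark 2.* Huttegger's Theorem 1 is stated for $N^*\ge4$ and without the exception. His Lemmas 2–4, however, assume the postulates through trial $N+3$ in order to treat samples of size $N$. If his theorem is read as granting the postulates on these additional trials, Remark 1 gives its entire conclusion. If sufficientness is assumed only for $N<N^*$, as printed, the exception is needed (see §3).

The proof has two steps. First, weak partial exchangeability makes the relevance quotient the same for all outcomes. Second, the weight that a new observation receives can be calculated with or without an earlier observation of a different outcome. The two calculations agree, so the weight depends only on the types involved.

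### 2.3 Some consequences

The proof gives the parameters explicitly. Let

$$a_{ij}=p_j(i\mid\varnothing),\qquad b_{jm}=\frac{p_j(i\mid\varnothing)}{p_j(i\mid (l,m))}-1\quad(l\ne i)$$

where $b_{jm}$ turns out not to depend on $i$ or $l$. For the samples to which the theorem applies, we shall find that

$$p_j(i\mid h)=\frac{a_{ij}+\sum_m b_{jm}n_{im}}{1+\sum_m b_{jm}N_m} \tag{7}$$

with positive numerator and denominator. This formula holds whether or not outcomes within a type are independent. The hypothesis that they are not serves only to permit division by $b_{jj}$.

Huttegger's Corollary 1 follows at once.

**Corollary 1.** If the assumptions of Theorem 1 hold with $N^*=\infty$, then all $\kappa_{ij}>0$ and all $\beta_{jm}\ge0$.

## 3. The last trial of a finite sequence

Both excepted cases, $N_j=0$ and $N_j=1$, can occur. In the following example the process continues beyond trial $N^*$, so it does not matter how one treats those instances of (3) and (5) that mention later trials.

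**Proposition 1.** Let $3\le N^*<\infty$, $s=3$ and $t=2$. There is an infinite process that satisfies (3), (4) and (5) without restriction and (2) for all $N<N^*$, in which the outcomes of neither type are independent, and which has the following property. Any constants for which (6) holds on samples of size at most one violate (6) for $j=1$ and $N=N^*-1$, both when $N_1=0$ and when $N_1=1$.

*Proof.* Choose the types by tossing a fair coin, and let $r$ be the number of type 1 trials among the first $N^*-1$. Given all the types, draw the outcomes from two independent Polya urns, one for each type. (A drawn ball is returned to its urn together with one more of its colour.) The urn for type 2 starts with composition $(1,1,1)$. The urn for type 1 starts with

$$(1,1,1)\ \text{ if } r\ge2,\qquad (2,2,2)\ \text{ if } r=1,\qquad (2,1,1)\ \text{ if } r=0$$

Regularity is clear. Given all the types, the outcomes within each type are exchangeable, and averaging over later types yields (3).

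Predictions for type 2 always equal $(n_{i2}+1)/(N_2+3)$. Now condition on a sample of size $N$ and on all later types, with $Y_{N+1}=1$.

If $N\le N^*-2$, then $r\ge N_1+1$. So either $r\ge2$, or $r=1$ and $N_1=0$. In both cases the probability of outcome $i$ is $(n_{i1}+1)/(N_1+3)$.

If $N\ge N^*-1$, then $r$ is determined by the sample. For $N=N^*-1$ it equals $N_1$.

Thus predictions never depend on types after $Y_{N+1}$, which gives (5), and they have the form (2) for all $N<N^*$. For either type, one observation of that type raises the probability of the observed outcome from $1/3$ to $1/2$, so outcomes are not independent.

Samples of size at most one force $\kappa_{i1}=1$ and $\beta_{12}=0$. Let $N=N^*-1$. If $N_1=0$, rule (6) gives outcome 1 the probability $1/3$, whereas its probability is $1/2$. If $N_1=1$, the rule gives the previous type 1 outcome the probability $1/2$, whereas its probability is $3/7$. ■

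## 4. Concluding remarks

In this derivation the postulates have distinct roles. Weak partial exchangeability makes each observation rescale the probabilities of the other outcomes uniformly. Sufficientness makes the scale factor independent of which outcome was observed, and makes the order of the sample irrelevant. A third outcome then provides a fixed standard against which the weight of an observation can be measured. Both lemmas below use that third outcome, so the case of two outcomes, which Huttegger also leaves aside, is not settled here.

## Appendix: Proof of Theorem 1 and its corollary

Fix a type $j$ and write $p$ for $p_j$. All predictive probabilities are positive by (4). By (2) they do not depend on the order of the sample, so samples will be reordered freely. Let $\delta_{il}$ be $1$ if $i=l$ and $0$ otherwise.

For $|h|\le N^*-2$, define the relevance quotient

$$q_i(h,m)=\frac{p(i\mid h+(l,m))}{p(i\mid h)}\qquad(l\ne i)$$

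By (2), it does not depend on the choice of $l\neq i$.

**Lemma 1.** Suppose that $|h|\le N^*-3$, or that $|h|\le N^*-2$ and $m=j$. Then $q_i(h,m)$ has the same value $q=q(h,m)>0$ for all $i$, and for all outcomes $i,l$,

$$p(i\mid h+(l,m))=q\,p(i\mid h)+(1-q)\,\delta_{il} \tag{8}$$

*Proof.* By the chain rule, each side of (3a) and (3b) is a product of conditional probabilities for single outcomes. By (5), the later types can be dropped from the condition in each factor, leaving a product of predictive probabilities.[^1]

Let $i\ne k$, and first take $m=j$. The left side of (3b) is

$$p(i\mid h)\,p(k\mid h+(i,j))=p(i\mid h)\,p(k\mid h)\,q_k(h,j)$$

The right side is the same with $i$ and $k$ interchanged. Hence $q_k(h,j)=q_i(h,j)$.

Now let $m$ be arbitrary and $|h|\le N^*-3$. Choose $l\ne i,k$ and put $h'=h+(l,m)$. The left side of (3a) is

$$\begin{aligned}&p(i\mid h)\;p_m(l\mid h+(i,j))\;p(k\mid h'+(i,j))\\ &\quad=p(i\mid h)\,p(k\mid h)\;p_m(l\mid h+(i,j))\;q_k(h,m)\,q_k(h',j)\end{aligned}$$

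Again the right side is obtained by interchanging $i$ and $k$. The interchange does not affect the factor $p_m(l\mid h+(i,j))$, by (2). Nor does it affect $q_k(h',j)$, by the first case, since $|h'|\le N^*-2$. Hence $q_k(h,m)=q_i(h,m)$.

This proves (8) for $i\neq l$. It follows for $i=l$ because both sides sum to one over $i$. ■

Call a sample *covered* if its size is at most $N^*-2$, or if its size is $N^*-1$ and $N_j\ge2$. These are the samples for which the theorem asserts (6). Put

$$a_i=p(i\mid\varnothing),\qquad b_m=\frac1{q(\varnothing,m)}-1,\qquad w_i(h)=a_i+\sum_m b_m n_{im}$$

**Lemma 2.** For every covered sample $h$ there is a number $W(h)>0$ such that $w_i(h)=W(h)\,p(i\mid h)$ for all $i$.

*Proof.* We use induction on the size $N$. For $N=0$ take $W=1$. For $N=1$, divide (8), with $h=\varnothing$, by $q$.

Write a covered sample of size $N\ge2$ as $h+(l,m)$, where $h=g+(k,u)$. If $N=N^*-1$, order it so that $u=m=j$. Then Lemma 1 applies whenever an observation of type $u$ or $m$ is added to a sample of size $N-1$. All samples of size less than $N$ are covered.

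Let $q=q(h,m)$ and $b=W(h)(1-q)/q$. By (8) and the induction hypothesis,

$$\frac{W(h)}{q}\;p(i\mid h+(x,m))=w_i(h)+b\,\delta_{ix}\qquad\text{for all outcomes } i,x \tag{9}$$

It suffices to show that $b=b_m$, for then (9) with $x=l$ is the assertion.

Choose $x$ and $i$ so that $k,x,i$ are distinct. Up to order, $h+(x,m)$ results from adding $(k,u)$ to $g+(x,m)$. By Lemma 1, this addition does not change the ratio of the probabilities of $x$ and $i$. Computing the ratio for $h+(x,m)$ from (9), and for $g+(x,m)$ from the induction hypothesis, we get

$$\frac{w_x(h)+b}{w_i(h)}=\frac{w_x(g)+b_m}{w_i(g)}$$

Since $x,i\ne k$, we have $w_x(h)=w_x(g)$ and $w_i(h)=w_i(g)>0$. Therefore $b=b_m$. ■

Summing the identity of Lemma 2 over $i$ gives $W(h)=1+\sum_m b_mN_m$. This is also valid for $s=\infty$, because only finitely many counts are non-zero. We have proved (7), with $a_{ij}=a_i$ and $b_{jm}=b_m$.

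Every sample of size less than $N^*$ that contains only type $j$ observations is covered, since $N^*-1\ge2$. If $b_j$ were zero, (7) would give $p(i\mid h)=a_i$ for all these samples, contrary to hypothesis. So we may divide the numerator and the denominator of (7) by $b_j$. This yields (6), with

$$\kappa_{ij}=\frac{a_i}{b_j},\qquad K_j=\frac1{b_j},\qquad\beta_{jm}=\frac{b_m}{b_j}$$

Each $\kappa_{ij}$ has the sign of $b_j$, and the denominator of (6) is $W(h)/b_j\ne0$. Theorem 1 is proved. ■

For Corollary 1, let $N^*=\infty$ and take $n$ observations of type $m$. Lemma 2 gives $1+nb_m>0$ for every $n$, so $b_m\ge0$. As $b_j\ne0$, it follows that $\kappa_{ij}>0$ and $\beta_{jm}\ge0$. ■

[^1]: This factorization, and the cancellation of the factor $p_m$ below, also occur in the proof of Lemma 2 in Huttegger (2019).
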